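\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{\LARGE \bf
A short proof of the regret bound\\
for model-free fast charging
}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A short, self-contained proof is given for the regret bound of Taghavian, Andersson and Johansson on model-free fast charging of lithium-ion batteries. A sign argument removes the unknown sensitivity of the battery at the outset, after which a telescoping sum and a geometric series suffice. The proof covers the full range of exponents, gives an explicit constant, and dispenses with the sign-change assumption of the original theorem.
\end{abstract}

\section{INTRODUCTION}
How quickly a lithium-ion battery can be charged depends on the limits placed on its current, voltage and temperature. A bang-ride protocol keeps at least one of these limits active at all times, and computing it ordinarily takes a battery model. Taghavian, Andersson and Johansson~\cite{TAJ} proposed to learn the protocol from measurements by online gradient descent. Their main result, \cite[Theorem~1]{TAJ}, bounds the regret of this method.

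The difficulty in the analysis is that the controller knows each gradient only up to a factor $c_t\geq 0$, the sensitivity of the active output to the current. The proof in~\cite{TAJ}, which is the only one we know of, adapts the argument of Zinkevich~\cite{Zink} and carries this factor throughout. With step sizes $\alpha_t$, it takes $c_t$ to be bounded away from zero and sums by parts against the weights $c_t/\alpha_t$. These weights need not be monotone, so their increments are assumed to change sign finitely often, and the steps on which they grow are tracked separately. Integral estimates and a case distinction on the exponents complete the argument.

In this paper, we show that none of these steps is needed. The regret is measured against a minimizer of each cost. Hence the quantity multiplied by $c_t$ is non-negative, and $c_t$ can be replaced by its upper bound before anything is summed. Each regret term is non-negative for the same reason, so the step size can be treated as a constant between times $N$ and $2N$. The remaining sum telescopes without weights.

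The ingredients have precedents. Expanding the squared distance to a comparator is the standard step in~\cite{Zink}. That the gradient direction suffices for approaching a minimizer is the principle of normalized gradient descent~\cite{Nest,HLS}, which Gao, Li and Zhang~\cite{GLZ} applied to non-stationary regret. Updates that omit the derivative of a monotone function are analyzed in~\cite{KKKS}, and our inequality~(\ref{eqn:key}) resembles weak quasi-convexity~\cite{HMR}. Blocks of doubling length are familiar from restart schemes~\cite{CBL,GK}, although here they appear only in the analysis. Our contribution is to combine these ideas for the unmodified algorithm of~\cite{TAJ}, including the steps where $c_t=0$. No theorem from these works is invoked.

Section~\ref{sec:problem} recalls the charging problem. Section~\ref{sec:online} describes the algorithm and proves the bound, Section~\ref{sec:examples} examines the assumptions on three examples, and Section~\ref{sec:conclusion} concludes.

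\section{FAST CHARGING WITH MONOTONE OUTPUTS}\label{sec:problem}
We use the setting of~\cite{TAJ}. The battery has state $x_t\in\mathbb{R}^n$, charging current $u_t\in\mathbb{R}$ and $p$ measured outputs, related for $t\in\mathbb{N}_0$ by
\begin{equation}\label{eqn:system}
x_{t+1}=f(x_t,u_t),\qquad y_{i,t}=h_i(x_t,u_t).
\end{equation}
The operating limits are $y_{i,t}\leq\bar y_i$ for $i=1,\dots,p$, where $h_1(x,u)=u$ represents the current limit. The controller has no access to $f$ or $x_t$, and relies only on the following property of the outputs.

\begin{assumption}\label{ass:h}
For every $i$ and $x$, the map $u\mapsto h_i(x,u)$ is strictly increasing and differentiable on $\mathbb{R}$.
\end{assumption}

Given weights $\gamma_i>0$, the constraint errors are
\begin{equation}\label{eqn:error}
e_{i,t}=\gamma_i(\bar y_i-y_{i,t}).
\end{equation}
Bang-ride charging amounts to keeping the smallest of them at zero.

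\section{MODEL-FREE CHARGING}\label{sec:online}

\subsection{Controller update}
At time $t$, the algorithm of~\cite{TAJ} applies the current $u_t=C(\mathcal{H}_t,\theta_t)$. Here $\mathcal{H}_t$ is the input-output history, and $C$ is differentiable in the parameter $\theta_t\in\Theta\subseteq\mathbb{R}^m$. The algorithm then selects an index $i^\star=i^\star(t)$ that minimizes $e_{i,t}$. With $x_t$, $\mathcal{H}_t$ and $i^\star$ held fixed, the cost of a parameter $\theta$ is its squared error
\begin{equation}\label{eqn:cost}
J_t(\theta)=\gamma_{i^\star}^2\bigl(\bar y_{i^\star}-h_{i^\star}(x_t,C(\mathcal{H}_t,\theta))\bigr)^2 .
\end{equation}
The chain rule gives $\nabla J_t(\theta_t)=c_tg_t$, where
\begin{equation}\label{eqn:g}
\begin{aligned}
c_t&=2\gamma_{i^\star}\frac{\partial h_{i^\star}}{\partial u}(x_t,u_t),\\
g_t&=-e_{i^\star,t}\nabla_\theta C(\mathcal{H}_t,\theta_t).
\end{aligned}
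\end{equation}
Only $g_t$ is available from the data, and the update is
\begin{equation}\label{eqn:update}
\theta_{t+1}=\operatorname{proj}_\Theta\{\theta_t-\alpha_tg_t\}.
\end{equation}
The set $\Theta$ is taken to be closed and convex, so that the Euclidean projection is well defined and non-expansive. This convention is implicit in~\cite{TAJ}, whose proof uses non-expansiveness, and it cannot be omitted (Section~\ref{ex:nonconvex}).

\subsection{Convergence analysis}
Let $\theta_t^\star$ minimize $J_t$ over $\Theta$. The iterates do not depend on the horizon $t_f$, so we regard them as defined for all $t\in\mathbb{N}_0$. The regret is
\begin{equation}\label{eqn:regret}
\mathcal{R}_{t_f}=\sum_{t=0}^{t_f}r_t,\qquad r_t=J_t(\theta_t)-J_t(\theta_t^\star)\geq 0.
\end{equation}
The next statement is \cite[Theorem~1]{TAJ} with an explicit constant, and without the assumption that $c_{t+1}/\alpha_{t+1}-c_t/\alpha_t$ changes sign finitely often.

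\begin{theorem}\label{thm:regret}
Let Assumption~\ref{ass:h} hold, let $\Theta$ have diameter $D<\infty$, and let $\theta_0\in\Theta$. Suppose that each $J_t$ is convex, that $\Vert g_t\Vert,\vert c_t\vert\leq G$ for some $G>0$ and all $t$, and that
\[
\varepsilon_t=\Vert\theta_{t+1}^\star-\theta_t^\star\Vert=O(t^{-\mu_2}).
\]
Take $\alpha_0=1$ and $\alpha_t=t^{-\mu_1}$ for $t\geq1$, where $\mu_1\in(0,1)$ and $\mu_1<\mu_2$. Then, for every $t_f\geq1$,
\begin{equation}\label{eqn:bound}
\mathcal{R}_{t_f}\leq 4G(D+G+M)^2\,t_f^{\mu^\star},
\end{equation}
where $M=\sup_{t\geq1}t^{\mu_2}\varepsilon_t<\infty$ and
\[
\mu^\star=\max\{\mu_1,\,1-\mu_1,\,1+\mu_1-\mu_2\}.
\]
\end{theorem}

\begin{proof}
Put $z_t=\theta_t-\theta_t^\star$. For $s\in[0,1]$, let $u(s)=C(\mathcal{H}_t,\theta_t-sz_t)$ and $e(s)=\gamma_{i^\star}(\bar y_{i^\star}-h_{i^\star}(x_t,u(s)))$. By convexity, $J_t$ is at most $J_t(\theta_t)$ on the segment from $\theta_t$ to $\theta_t^\star$. Thus $\vert e(s)\vert\leq\vert e(0)\vert$, and so $e(0)(e(0)-e(s))\geq0$. By Assumption~\ref{ass:h}, $e(0)-e(s)$ has the same sign as $u(s)-u(0)$. Therefore
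\[
\langle g_t,z_t\rangle=\lim_{s\downarrow0}\,e(0)\,\frac{u(s)-u(0)}{s}\geq0,
\]
and the gradient inequality for $J_t$ gives
\begin{equation}\label{eqn:key}
r_t\leq c_t\langle g_t,z_t\rangle\leq G\langle g_t,z_t\rangle .
\end{equation}

Let $t\geq1$, so that $\varepsilon_t\leq M\alpha_t$. The projection in (\ref{eqn:update}) does not increase the distance to $\theta_{t+1}^\star$. Expanding the square and using (\ref{eqn:key}) and $\Vert z_t\Vert\leq D$, we get
\begin{align}
\Vert z_{t+1}\Vert^2
&\leq\Vert z_t-(\alpha_tg_t+\theta_{t+1}^\star-\theta_t^\star)\Vert^2\nonumber\\
&\leq\Vert z_t\Vert^2-2\alpha_tr_t/G\nonumber\\
&\quad+(G+M)^2\alpha_t^2+2D\varepsilon_t .\label{eqn:step}
\end{align}

For an integer $N\geq1$, sum (\ref{eqn:step}) over $N\leq t<2N$. On this block, $\alpha_t\leq N^{-\mu_1}\leq2\alpha_t$ and $\varepsilon_t\leq MN^{-\mu_2}$. The squared distances telescope and $r_t\geq0$, so multiplication by $N^{\mu_1}$ yields
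\begin{align}
\frac1G\sum_{t=N}^{2N-1}r_t
&\leq D^2N^{\mu_1}+(G+M)^2N^{1-\mu_1}\nonumber\\
&\quad+2DMN^{1+\mu_1-\mu_2}.\label{eqn:block}
\end{align}
The regret on the block is thus at most $BN^{\mu^\star}$, where $B=G(D+G+M)^2$. The blocks with $N=1,2,4,\dots$ and $N\leq t_f$ cover $\{1,\dots,t_f\}$. Since $\mu^\star\geq1/2$, and $r_0\leq G^2D\leq B/4$ by (\ref{eqn:key}), we conclude that
\[
\mathcal{R}_{t_f}\leq\frac B4+Bt_f^{\mu^\star}\sum_{k\geq0}2^{-k/2}\leq4Bt_f^{\mu^\star}.
\]
\end{proof}

The three terms in (\ref{eqn:block}) explain the three entries of $\mu^\star$. They account for the distance to the minimizer at the start of the block, the length of the steps, and the drift of the minimizer.

When $c_t>0$, the sign of $\langle g_t,z_t\rangle$ is already evident from $0\leq r_t\leq c_t\langle g_t,z_t\rangle$, and the first paragraph of the proof reduces to that line. The segment argument is there because a strictly increasing function can have a zero derivative, so Assumption~\ref{ass:h} allows $c_t=0$.

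\section{EXAMPLES}\label{sec:examples}
The following examples concern the assumptions and are not used in the proof. In each of them, $x_{t+1}=x_t+1$ with $x_0=0$, and there are two outputs,
\[
h_1(x,u)=u,\qquad h_2(x,u)=a(x)(u-1),
\]
where $0<a(x)\leq1$. We take $\bar y_1=3$, $\bar y_2=0$, $\gamma_1=\gamma_2=1$, $C(\mathcal{H}_t,\theta)=\theta$, $\theta_0=0$ and, unless stated otherwise, $\Theta=[0,1]$. Then $e_{2,t}\leq1<e_{1,t}$, so $i^\star=2$ and
\begin{align*}
J_t(\theta)&=a(t)^2(1-\theta)^2, & \theta_t^\star&=1,\\
g_t&=-a(t)(1-\theta_t), & c_t&=2a(t).
\end{align*}
In particular, $M=0$ and we can take $G=2$.

\subsection{Oscillating sensitivity}
Let $a(t)$ alternate between $1$ and $1/2$, which mimics repeated switching between two constraints. As $\alpha_{t+1}/\alpha_t\to1$, the increments of $c_t/\alpha_t$ eventually alternate in sign. Theorem~\ref{thm:regret} applies to this system, whereas \cite[Theorem~1]{TAJ} does not.

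\subsection{Vanishing sensitivity}
Let $a(t)=\alpha_t$. Then $c_t/\alpha_t=2$, and all hypotheses of \cite[Theorem~1]{TAJ} hold, but $c_t\to0$. The bound $c_t\geq\epsilon>0$ adopted in the original proof is therefore not a consequence of those hypotheses. The proof above covers this case, as it never divides by $c_t$.

\subsection{Non-convex parameter set}\label{ex:nonconvex}
Let $a(t)=1/4$ and $\Theta=\{0,1\}$. If $\theta_t=0$, then $\theta_t-\alpha_tg_t=\alpha_t/4$ is projected back to $0$. Hence $\mathcal{R}_{t_f}=(t_f+1)/16$, although $\mu_1=1/2$ and $\mu_2=1$ give $\mu^\star=1/2$. Boundedness of $\Theta$ alone is thus insufficient for either theorem.

\section{CONCLUSION}\label{sec:conclusion}
We derived the regret bound of~\cite{TAJ} from a sign argument, one expansion of a square, and a sum over blocks of doubling length. The sensitivity of the battery enters only through its upper bound, so it may oscillate or vanish.

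The decay of $\varepsilon_t$ is still an assumption on the closed-loop trajectory. It would be useful to find conditions on the battery dynamics and the controller structure that imply it.

\end{document}
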